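# Finite Termination of Least Norm Newton Steps for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton method of Li and Li terminates finitely on a linear complementarity problem if the limit of its smoothed Jacobian is nonsingular near the solution. We drop this condition, solve the Newton equation in the least norm sense, and study the resulting iteration near a solution. For a symmetric positive semidefinite matrix $M$ it ends within $1+\dim\ker M$ steps, and this bound is sharp. For column sufficient matrices its sign patterns are eventually periodic, and deciding termination is Turing equivalent to the Positivity Problem for linear recurrence sequences. The equivalence already holds for linear programs. For one fixed problem with a $P_0$ matrix, termination is undecidable. The hard instances satisfy both global assumptions of Li and Li, and their method accepts every step. If ties are broken on one side instead of being averaged, termination is undecidable for one fixed linear program.

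**Key words.** linear complementarity problem, smoothing Newton method, finite termination, sufficient matrix, Positivity Problem, undecidability

## 1 Introduction

Let $M\in R^{n\times n}$, $q\in R^n$ and $F(x)=Mx+q$. The linear complementarity problem LCP$(M,q)$ asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. Its solutions are the zeros of

$$H(x)=\min\{x,F(x)\}=\tfrac12\big(x+F(x)-|t(x)|\big),\qquad t(x)=x-F(x).\tag{1.1}$$

We call $\sigma(x)=\operatorname{sgn}t(x)\in\{-1,0,1\}^n$ the *pattern* of $x$. An index with $\sigma_i(x)=0$ is a *tie*.

Smoothing Newton methods use the Jacobian of a smooth approximation of $H$ (see e.g. [6, 7]). Building on Chen and Ye [7], Li and Li [14] replace $\operatorname{sgn}t$ by $\frac2\pi\arctan(t/\epsilon)$. As $\epsilon\downarrow0$, their Jacobian tends to $G^0(x)=G_{\sigma(x)}$, where

$$G_\sigma=\tfrac12\big(I+M-\operatorname{diag}(\sigma)(I-M)\big).\tag{1.2}$$

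At a tie, the corresponding rows of $I$ and $M$ are averaged. Each iteration of their method first tries the step given by $H(x)+G^0(x)d=0$. This step yields finite termination if $G^0$ is nonsingular near the solution [14, Theorem 3.5]. Fischer and Kanzow [11] proved an earlier one-step result under a regularity condition.

Lemma 3.4 of [14] shows that this linear system is consistent near a solution even when it is singular. One may therefore hope to remove the nonsingularity condition by taking the solution of least Euclidean norm, as is customary for singular Newton equations (see [2, 5]). This gives

$$x^{k+1}=x^k-G^0(x^k)^\dagger H(x^k),\tag{1.3}$$

where $\dagger$ denotes the Moore–Penrose inverse. We say that (1.3) *terminates* if some iterate is a solution. We also consider its *one-sided* variant, in which each zero of $\sigma(x^k)$ is replaced by $-1$, a usual convention for the Newton-min method.

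Other algorithms are known to terminate without nonsingularity. Ye [19] proved this for interior point methods for linear programming, and Sun and Huang [18] for a different smoothing method with sufficient matrices. On the negative side, Ben Gharbia and Gilbert [1] showed that the Newton-min method can cycle, and Dussault, Frappier and Gilbert [9] showed that a damped version can need $n$ steps. Both examples use $P$-matrices, for which one step suffices near the solution. Fearnley and Savani [10] proved PSPACE-completeness results for the behavior of the simplex method.

The purpose of this paper is to determine how far local finite termination of (1.3) extends. For starting points in an explicit ball around a solution, the answer changes along three nested classical matrix classes.

* For column adequate matrices, which include the symmetric positive semidefinite ones, $1+\dim\ker M$ steps suffice and may be needed.
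* For column sufficient matrices, which include the monotone ones, convergence is finite or exactly R-linear. Deciding which occurs is Turing equivalent to the Positivity Problem, even for linear programs.
* For $P_0$ matrices, termination is undecidable.

The Positivity Problem asks whether all terms of an integer linear recurrence sequence are nonnegative. To our knowledge its decidability is open. Ouaknine and Worrell [17] decided it up to order five and showed that order six would require major advances in Diophantine approximation.

The second result rests on a reversibility property that comes from the averaged rows of $G^0$. Once the ties have settled, each pattern determines the *preceding* one. The one-sided iteration lacks this property, and its termination is undecidable already for a linear program.

Simulating machines by piecewise affine maps is a standard route to undecidability [3, 13]. Here the map must be a least norm Newton step for a prescribed matrix class, and it must reduce the residual at every step.

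In Section 2 we describe the step and give two tools for building examples. Section 3 treats column adequate and column sufficient matrices. Section 4 contains the undecidability results.

## 2 Properties of the Least Norm Newton Step

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a unit vector and $\mathbf 1$ is a vector of ones. We identify the linear program $\min\{c^Tu:Au\ge b,\ u\ge0\}$ with its optimality system, the LCP with

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

For a solution $x^*$, let $\mathcal B(x^*)$ be the open ball with center $x^*$ and radius

$$\min\big\{|t_i(x^*)|/\|(I-M)^Te_i\|:\ t_i(x^*)\ne0\big\}.$$

An empty minimum and a division by zero are read as $+\infty$. On this ball, $\sigma_i(x)=\sigma_i(x^*)$ whenever $t_i(x^*)\neq0$.

Let $K_\sigma=\ker G_\sigma$, and let $\Pi_\sigma$ be the orthogonal projection onto it. With $w=Mz$, we have $z\in K_\sigma$ exactly when

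$$w_i=0\ \text{ if }\sigma_i=1,\qquad z_i=0\ \text{ if }\sigma_i=-1,\qquad z_i+w_i=0\ \text{ if }\sigma_i=0.\tag{2.1}$$

The first identity below is the one in [14, Lemma 3.4].

**Lemma 2.1** *Let $x\in\mathcal B(x^*)$ have pattern $\sigma$, and let $x^+$ be the next iterate. Then*

$$H(x)=G_\sigma(x-x^*),\qquad x^+-x^*=\Pi_\sigma(x-x^*).$$

*In particular $x^+\in\mathcal B(x^*)$, and $x$ is a solution if and only if $x-x^*\in K_\sigma$. The same holds for the one-sided iteration and its patterns.*

**Proof** The affine map $y\mapsto\frac12(y+F(y)-\operatorname{diag}(\sigma)t(y))$ has derivative $G_\sigma$. It agrees with $H$ at $x$. It also agrees with $H$ at $x^*$, because $\sigma_it_i(x^*)=|t_i(x^*)|$ for all $i$. This proves the first identity. The second follows from $I-G_\sigma^\dagger G_\sigma=\Pi_\sigma$. □

A small example shows that monotonicity does not ensure termination. Its leading $3\times3$ block is a cyclic matrix of the kind used in [1].

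**Example 2.2** Let

$$M=\begin{pmatrix}1&0&2&1\\2&1&0&1\\0&2&1&1\\1&1&1&1\end{pmatrix},\qquad q=-\mathbf 1,\qquad x^*=e_4.$$

Then $z^TMz=(\mathbf 1^Tz)^2$. Take $x=e_4+s(e_4-e_p)$, where $0<s<1/3$ and $p\in\{1,2,3\}$ is read modulo 3. The pattern is $1$ at the indices $p+1$ and $4$, and $-1$ at the other two. Its kernel is spanned by $e_4-e_{p+1}$, so

$$x^+=e_4+\tfrac s2(e_4-e_{p+1}).$$

Since $\|H(x)\|=\sqrt2s$, the residual is halved forever. Every point near $x$ is also mapped to a point of this form. Hence termination fails on an open set of starting points.

We next relate (1.3) to Algorithm 1 of [14], with its first linear system solved in the least norm sense. That algorithm has a parameter $\eta\in(0,1)$. If every trial step reduces $\|H\|$ by at least the factor $\eta$, it accepts all of them and never takes a damped smoothing step.

The analysis in [14] makes two assumptions. Assumption 1 is that $\{x:\|H(x)\|\le(1+\alpha)\|H(x^0)\|\}$ is bounded, where $\alpha\in(0,1)$. Assumption 2 is that the smoothed Jacobians are nonsingular on this set. It holds whenever $M$ is a $P_0$ matrix, that is, has nonnegative principal minors [14, Lemma 3.2].

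From now on we fix an arbitrary $\eta\in(0,1)$.

**Definition 2.3** *A starting point $x^0\in\mathcal B(x^*)$ is admissible if $M$ is a $P_0$ matrix, the set $\{x:\|H(x)\|\le2\|H(x^0)\|\}$ is bounded, and $\|H(x^{k+1})\|\le\eta\|H(x^k)\|$ for all $k$.*

If $x^0$ is admissible for (1.3), both assumptions hold and the algorithm of [14] generates exactly (1.3), whatever its other parameters are.

Our examples are easier to describe in a different inner product. A *model* is a pair $(N,Q)$ of rational square matrices with $Q$ symmetric positive definite. Its residual is $h(z)=\min\{z,Nz\}$. Its step $z\mapsto z^+$ is the $Q$-orthogonal projection of $z$ onto the kernel (2.1), formed with $N$ and the pattern $\operatorname{sgn}(z-Nz)$. The one-sided step is defined in the same way. Residual and step are positively homogeneous.

The next proposition turns a model into an LCP with the Euclidean norm.

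**Proposition 2.4** *Let $(N,Q)$ be a model in which $N$ is*

*(a) symmetric positive semidefinite, (b) skew-symmetric, or (c) of the form $\begin{pmatrix}0&0\\-L&I\end{pmatrix}$.*

*One can compute in polynomial time a rational LCP$(M,q)$, a rational solution $x^*$ and an injective rational matrix $E$ such that, for either tie rule and a constant $c>0$,*

$$x=x^*+Ez\in\mathcal B(x^*)\quad\Longrightarrow\quad x^+=x^*+Ez^+,\qquad\|H(x)\|=c\|h(z)\|.\tag{2.2}$$

*In case (a), $M$ is symmetric positive semidefinite and $\dim\ker M=\dim\ker N$. In case (b), the LCP is a linear program. In case (c), $M$ is a $P_0$ matrix.*

*In cases (b) and (c), suppose that the model orbit of a rational $z^0$ satisfies $\|h(z^{k+1})\|\le\eta\|h(z^k)\|$ for all $k$. Then $x^*+\delta Ez^0$ is admissible for all small $\delta>0$, and such a rational $\delta$ can be computed in polynomial time.*

**Proof** Choose an integer $\theta\ge\operatorname{tr}Q^{-1}$, so that $\theta Q-I$ is positive semidefinite. Symmetric Gaussian elimination writes this matrix as a sum of terms $(a/b)gg^T$, with $g$ rational and $a,b$ positive integers. Write $a/b=ab/b^2$ and expand $ab$ in binary. Each power of two is a square or a sum of two equal squares. We thus obtain, in polynomial time, a rational matrix $C$ with

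$$I+C^TC=\theta Q.\tag{2.3}$$

We define $F$ block by block. In case (a) the variables are $(z,y)$, and

$$F_z=Nz+C^T(Cz-y+\mathbf 1),\qquad F_y=y-\mathbf 1-Cz.$$

In case (b) the variables are $(z,y,v,\lambda)$ with $\lambda$ scalar, and

$$F_z=Nz-C^T(v-\mathbf 1)+\lambda\mathbf 1,\quad F_y=v-\mathbf 1,\quad F_v=Cz-y+\mathbf 1,\quad F_\lambda=1-\mathbf 1^Tz.$$

In case (c) we split $z=(z',z'')$ according to the blocks of $N$. The variables are $(z,y,\lambda)$, and

$$F_{z'}=\lambda\mathbf 1,\quad F_{z''}=z''-Lz',\quad F_y=y-\mathbf 1-Cz,\quad F_\lambda=1-\mathbf 1^Tz'.$$

The solution $x^*$ has $z=0$, $y=v=\mathbf 1$ and $\lambda=0$, with absent blocks omitted. The vector $Ez$ has first block $z$, second block $Cz$, and zeros elsewhere.

On $\mathcal B(x^*)$ the pattern is $1$ on $y$ and $v$, and $-1$ on $\lambda$. In each case, the equations (2.1) for these indices describe exactly the range of $E$. At $x^*+Ez$ we have $F_z=Nz$, and the added components of $H$ vanish. Hence the kernel at this point is the image under $E$ of the model kernel. By (2.3), $E^TE=\theta Q$. Lemma 2.1 now gives (2.2) with $c=1$.

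*Case (a).* The matrix $M$ is symmetric with quadratic form $z^TNz+\|y-Cz\|^2$. This gives the assertions on $M$.

*Case (b).* The matrix $M$ is skew-symmetric. Every solution $x$ therefore satisfies $x^TF(x^*)+(x^*)^TF(x)=0$. This forces $\lambda=0$, $v=\mathbf 1$ and $y=\mathbf 1+Cz$. Since $z\ge0$ and $\mathbf 1^Tz\le1$, the solution set is bounded.

To obtain a linear program, replace $M,q,x^*,E$ by

$$\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad\begin{pmatrix}q\\q\end{pmatrix},\qquad\begin{pmatrix}x^*\\x^*\end{pmatrix},\qquad\begin{pmatrix}E\\E\end{pmatrix}.$$

A pair $(x,x')$ is feasible for the new problem exactly when $x$ and $x'$ are feasible for the old one. Its complementarity gap is $q^Tx+q^Tx'$, the sum of the two old gaps. So the new solution set is the product of two copies of the old one, and it is bounded.

At a point $(x,x)$, the Newton equation is invariant under exchanging the two blocks. Its least norm solution is unique, so it equals $(d,d)$, where $d$ is the old step. Thus (2.2) holds with $c=\sqrt2$.

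*Case (c).* In the order $(z',\lambda),z'',y$, the matrix $M$ is block lower triangular. Its diagonal blocks are a skew-symmetric matrix and two identity matrices, so it is a $P_0$ matrix. At a solution, $0=z'^TF_{z'}+\lambda F_\lambda=\lambda$. Moreover $z'\ge0$, $\mathbf 1^Tz'\le1$, $z''=\max\{0,Lz'\}$ and $y=\max\{0,\mathbf 1+Cz\}$. The solution set is again bounded.

For admissibility, it remains to bound the small level sets. The space is covered by the polyhedra $\{x:\operatorname{diag}(\sigma)t(x)\ge0\}$, $\sigma\in\{-1,1\}^n$, and $H$ is affine on each. On a nonempty one, the minimum of $\|H\|_\infty$ is the value of a rational linear program. It is therefore zero or at least a number $\tau=2^{-\mathrm{poly}}$ determined by the size of the data.

The set $\{\|H\|_\infty\le\tau/2\}$ meets only polyhedra that contain a solution. Its intersection with such a polyhedron has the same recession cone as the set of solutions in that polyhedron, namely $\{0\}$. So this level set is bounded. It suffices to choose $\delta$ so that $x^0=x^*+\delta Ez^0$ lies in $\mathcal B(x^*)$ and $\|H(x^0)\|\le\tau/4$. □

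The free choice of $Q$ lets us prescribe projections between independent subspaces.

**Lemma 2.5** *Let $R^r=V_1\oplus\dots\oplus V_m\oplus W$, where $V_p$ is the range of an injective rational matrix $J_p$ and $W$ has a rational basis. Consider a directed graph on $\{1,\dots,m\}$ without loops, parallel arcs or cycles of length two. Attach a rational matrix $B_{p'p}$ of matching size to each arc $p\to p'$.*

*For every sufficiently small rational $\kappa>0$ there is a rational symmetric positive definite $Q$ with the following property. For each arc $p\to p'$, each diagonal 0–1 matrix $D$ and each subspace $W'\subseteq W$, the $Q$-orthogonal projection of $J_p\xi$ onto $\operatorname{range}(J_{p'}D)\oplus W'$ is*

$$\kappa J_{p'}DB_{p'p}\xi.$$

*A bound for $\kappa$ and the matrix $Q$ can be computed in polynomial time.*

**Proof** Use the columns of the $J_p$ and a basis of $W$ as a basis of $R^r$. Let $B$ have the block $B_{p'p}$ in position $(p',p)$ for each arc, and zeros elsewhere. Let $Q$ be the inner product whose Gram matrix in this basis is $I+\kappa(B+B^T)$. It is positive definite if $2\kappa\|B\|<1$.

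Since there are no loops, $J_p^TQJ_p=I$. Since there are no cycles of length two, $J_{p'}^TQJ_p=\kappa B_{p'p}$ for each arc. Finally, $W$ is $Q$-orthogonal to every $V_p$. The formula follows. □

## 3 Finite Termination for Column Adequate and Column Sufficient Matrices

We recall two classes of matrices; see [8].

**Definition 3.1** *Consider the vectors $z$ with $z_i(Mz)_i\le0$ for all $i$. The matrix $M$ is column adequate if each such $z$ satisfies $Mz=0$. It is column sufficient if each such $z$ satisfies $z_i(Mz)_i=0$ for all $i$.*

Symmetric positive semidefinite matrices and $P$-matrices are column adequate. Column adequate matrices are column sufficient. So are the monotone matrices, those with $z^TMz\ge0$ for all $z$, which include the matrices of linear programs. Column sufficient matrices are $P_0$ matrices.

In this section $\{x^k\}$ is generated by (1.3), and $\sigma^k=\sigma(x^k)$. The first theorem uses a variable fixing argument like that of Michelot's projection algorithm [15].

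**Theorem 3.2** *Let $M$ be column adequate, $\nu=\dim\ker M$ and $x^0\in\mathcal B(x^*)$. Then $x^{\nu+1}$ is a solution. For every $\nu\ge0$, there is a problem with a symmetric positive semidefinite matrix of nullity $\nu$ on which exactly $\nu+1$ steps are needed from points arbitrarily near a solution.*

**Proof** By (2.1), every $z\in K_\sigma$ satisfies $z_i(Mz)_i\le0$ for all $i$. Hence

$$K_\sigma=\{z\in\ker M:\ z_i=0\text{ whenever }\sigma_i\le0\}.\tag{3.1}$$

Suppose that $\sigma_i^k\le0$. Then $t_i(x^*)\le0$. By Lemma 2.1 and (3.1), $t_i(x^{k+1})=t_i(x^*)$, so $\sigma^{k+1}_i\le0$. It follows that $K_{\sigma^{k+1}}\subseteq K_{\sigma^k}$.

If $x^{k+1}$ is not a solution, then $x^{k+1}-x^*$ lies in $K_{\sigma^k}\setminus K_{\sigma^{k+1}}$, and the dimension drops. This can happen at most $\nu$ times.

For sharpness, take $N=\operatorname{diag}(1,0,\dots,0)$ with indices $0,\dots,\nu$, and put

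$$z^k=-e_k+e_{k+1}+\dots+e_\nu\quad(0\le k\le\nu),\qquad z^{\nu+1}=0.$$

Choose $Q$ so that the vectors $z^k-z^{k+1}$ form an orthonormal basis. By (3.1), the model kernel at $z^k$ is

$$\operatorname{span}\{e_j:j>k\}=\operatorname{span}\{z^j-z^{j+1}:j>k\}.$$

The model step therefore maps $z^k$ to $z^{k+1}$. Also $h(z^k)=-e_k\neq0$ for $k\le\nu$. Apply Proposition 2.4(a) to small multiples of this orbit. □

**Remark** The theorem concerns consecutive steps (1.3), some of which the algorithm of [14] may reject. One can let that algorithm look $n+1$ such steps ahead and stop if they reach a solution. For column adequate $M$, it then terminates as soon as an iterate enters a ball $\mathcal B(x^*)$.

For column sufficient matrices the kernels need not be nested, as Example 2.2 shows. The following reversibility property takes the place of nesting.

**Lemma 3.3** *Let $M$ be column sufficient and $x^0\in\mathcal B(x^*)$.*

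*(i) Every tie of $\sigma^k$ is a tie of $\sigma^{k+1}$.*

*(ii) If $\sigma^{k+1}=\sigma^{l+1}$, and $\sigma^k$, $\sigma^l$ and $\sigma^{k+1}$ have the same ties, then $\sigma^k=\sigma^l$.*

**Proof** (i) Put $z=x^{k+1}-x^*\in K_{\sigma^k}$ and $w=Mz$. By (2.1), $z_iw_i$ equals $-z_i^2$ at a tie of $\sigma^k$ and zero elsewhere. Column sufficiency gives

$$z_i=w_i=0\quad\text{at every tie of }\sigma^k.\tag{3.2}$$

A tie can occur only where $t_i(x^*)=0$. Hence $t_i(x^{k+1})=z_i-w_i=0$ at each tie of $\sigma^k$.

(ii) Put also $z'=x^{l+1}-x^*$ and $w'=Mz'$. If $\sigma_i^k=\sigma_i^l$, then $(z_i+z_i')(w_i+w_i')=0$ by (2.1) and (3.2).

Suppose that $\sigma_i^k\ne\sigma_i^l$. Then $t_i(x^*)=0$, and $i$ is not a tie. By symmetry assume $\sigma_i^k=1$ and $\sigma_i^l=-1$. Then $w_i=z_i'=0$, so

$$(z_i+z_i')(w_i+w_i')=z_iw_i'=-t_i(x^{k+1})\,t_i(x^{l+1})<0.$$

The last inequality holds because $\sigma_i^{k+1}=\sigma_i^{l+1}\neq0$. Thus, if the two patterns differed anywhere, the vector $z+z'$ would contradict column sufficiency. □

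**Theorem 3.4** *Let $M$ be column sufficient and $x^0\in\mathcal B(x^*)$. Let $k_0$ be the first index from which the set of ties is constant. Then $\{\sigma^k\}_{k\ge k_0}$ is periodic, and $\{x^k\}$ converges to a solution $\bar x$. Either the iteration terminates, or*

$$\lim_{k\to\infty}\|x^k-\bar x\|^{1/k}\quad\text{exists and lies in }(0,1).$$

*In particular, the convergence is superlinear only if it is finite.*

**Proof** The index $k_0$ exists by Lemma 3.3(i). Let $\Sigma=\{\sigma^k:k\ge k_0\}$. By Lemma 3.3(ii), there is a map $f:\Sigma\to\Sigma$ with $f(\sigma^{k+1})=\sigma^k$ for all $k\ge k_0$. This map is onto and $\Sigma$ is finite, so it is a permutation. Hence $\sigma^{k+1}=f^{-1}(\sigma^k)$, and the sequence has some period $m$.

The rest is the classical argument for cyclic projections [12]. Put

$$K=\bigcap_{\sigma\in\Sigma}K_\sigma,\qquad T=\Pi_{\sigma^{k_0+m-1}}\cdots\Pi_{\sigma^{k_0}}.$$

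Each factor of $T$ fixes $K$ pointwise and maps $K^\perp$ into itself. If $\|Tu\|=\|u\|$, then every factor fixes $u$, so $u\in K$. Thus $T$ has norm less than one on $K^\perp$.

Write $x^{k_0}=\bar x+u$ with $\bar x-x^*\in K$ and $u\in K^\perp$. Then $x^{k_0+jm}-\bar x=T^ju$, and $\|x^k-\bar x\|$ is nonincreasing for $k\ge k_0$. So $x^k\to\bar x$. Since $H(x^k)=G_{\sigma^k}(x^k-\bar x)\to0$, the limit is a solution.

By the Jordan form, $\|T^ju\|^{1/j}$ has a limit $\rho<1$, and $\rho=0$ only if $T^ju=0$ for some $j$. In that case the iteration terminates. Otherwise $\|x^k-\bar x\|^{1/k}\to\rho^{1/m}\in(0,1)$. □

An *integer linear recurrence sequence* of order $r$ is given by integers $u_0,\dots,u_{r-1}$ and $a_0,\dots,a_{r-1}$ through

$$u_{k+r}=a_0u_k+\dots+a_{r-1}u_{k+r-1}.$$

By coupling $r$ copies of the cycle behind Example 2.2, we can make the iteration compute such a sequence.

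**Lemma 3.5** *Given an integer linear recurrence sequence with $u_0,\dots,u_{r-1}>0$, one can compute in polynomial time a linear program, a solution $x^*$ and an admissible rational $x^0$ with the following property. If $u_k>0$ for all $k$, then (1.3) does not terminate. If $m$ is the first index with $u_m\le0$, then it terminates after $m$ or $m+1$ steps.*

*The linear program and $x^*$ depend only on $a_0,\dots,a_{r-1}$ and $\eta$, and $x^0$ may be moved arbitrarily near $x^*$.*

**Proof** Let $A$ be the companion matrix, which maps $(u_k,\dots,u_{k+r-1})$ to $(u_{k+1},\dots,u_{k+r})$. Define the skew-symmetric $3\times3$ matrix $S$ by $Se_p=e_{p+1}-e_{p-1}$, with indices modulo 3. Put

$$N=S\otimes I_r,\qquad J_p\xi=-e_p\otimes\xi.$$

Choose $Q$ by Lemma 2.5 for the cycle $p\to p+1$, with $A$ on each arc, $W=\{0\}$ and $\kappa\|A\|\le\eta/2$.

The matrix $N$ consists of $r$ independent copies of $S$. At $z=J_p\xi$, the part of $z-Nz$ in the $j$th copy is $\xi_j(e_{p+1}-e_p-e_{p-1})$. There are three cases.

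* If $\xi_j>0$, the kernel of this copy is spanned by $e_{p+1}$. Its residual is $-\xi_j(e_p+e_{p+1})$.
* If $\xi_j<0$, the kernel is zero, since the $2\times2$ principal submatrices of $S$ are nonsingular. The residual is $\xi_je_{p-1}$.
* If $\xi_j=0$, the kernel is $\ker(I+S)=\{0\}$. The residual is zero.

By Lemma 2.5, $z^+=J_{p+1}\xi^+$, where

$$\xi_j^+=\begin{cases}\kappa(A\xi)_j,&\text{if }\xi_j>0,\\0,&\text{if }\xi_j\le0.\end{cases}\tag{3.3}$$

Moreover $\|\xi\|\le\|h(z)\|\le\sqrt2\|\xi\|$, so $\|h(z^+)\|\le\eta\|h(z)\|$.

Start from $\xi^0=(u_0,\dots,u_{r-1})$, and put $m=\infty$ if all terms are positive. We claim that

$$\xi_j^k=\begin{cases}\kappa^ku_{k+j-1},&\text{if }k+j-1\le m,\\0,&\text{otherwise.}\end{cases}$$

This holds for $k=0$. Assume it for $k$. If $k+j\le m$, then $\xi_j^k>0$ and $(A\xi^k)_j=\kappa^ku_{k+j}$. If $k+j>m$, then $\xi_j^k\le0$. In both cases (3.3) gives the claim for $k+1$.

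Thus $\xi^k\ne0$ for $k<m$, and $\xi^{m+1}=0$ if $m$ is finite. Proposition 2.4(b) completes the proof. □

The sequences $u_k=m-k$ all satisfy the same recurrence of order two. So on one fixed linear program, every neighborhood of $x^*$ contains admissible points with arbitrarily large finite termination times.

For a class of problems, the *local termination problem* is the following. We are given a rational LCP$(M,q)$ in the class, a rational solution $x^*$ and a rational $x^0\in\mathcal B(x^*)$. We must decide whether (1.3) terminates.

**Theorem 3.6** *The following problems are Turing equivalent:*

*(i) the Positivity Problem;*

*(ii) the local termination problem for column sufficient matrices;*

*(iii) the local termination problem for linear programs, restricted to admissible starting points.*

*Moreover, (iii) is NP-hard.*

**Proof** Problem (iii) is a special case of (ii).

To reduce (i) to (iii), let $\{v_k\}$ be an integer linear recurrence sequence. Then so is $u_k=v_k+1$, and $v_k\ge0$ exactly when $u_k>0$. Check the initial terms of $\{u_k\}$ directly and apply Lemma 3.5.

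Likewise, $u_k=v_k^2$ satisfies a recurrence computable in polynomial time from the Kronecker square of the companion matrix. It has a nonpositive term exactly when $\{v_k\}$ has a zero. Deciding the latter is NP-hard [4], so (iii) is NP-hard.

It remains to reduce (ii) to (i). For $k<l$, let $\mathrm P(k,l)$ be the statement that, from index $k$ on, the patterns repeat the word $\sigma^k,\dots,\sigma^{l-1}$ forever. We first decide this statement with an oracle for (i).

Put $m=l-k$ and $\tau^j=\sigma^{k+(j\bmod m)}$, and define

$$y^0=x^k-x^*,\qquad y^{j+1}=\Pi_{\tau^j}y^j.$$

By Lemma 2.1 and induction, $\mathrm P(k,l)$ holds exactly when $\sigma(x^*+y^j)=\tau^j$ for all $j\ge0$.

The projections are computable rational matrices. Let $T=\Pi_{\tau^{m-1}}\cdots\Pi_{\tau^0}$. For each index $i$ and each $0\le s<m$, the sequence

$$b_j=t_i(x^*+y^{jm+s})$$

satisfies the rational recurrence with characteristic polynomial $(X-1)\det(XI-T)$. We must test whether it is always positive, always negative or always zero, according to $\tau_i^s$.

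Let $d>0$ be a common denominator of its coefficients and initial terms. Then $c_j=d^{j+1}b_j$ is an integer linear recurrence sequence. The three tests become $c_j-1\ge0$, $-c_j-1\ge0$ and $\pm c_j\ge0$ for all $j$. So finitely many oracle calls decide $\mathrm P(k,l)$.

Now, for $l=1,2,\dots$, compute $x^l$. If it is a solution, answer yes. Otherwise test $\mathrm P(k,l)$ for all $k<l$, and answer no if one of them holds. By Theorem 3.4 this procedure stops.

Suppose it answers no. Then $x^{k+1}$ is not a solution, so $\sigma^{k+1}\ne\sigma^k$ by Lemma 2.1. By $\mathrm P(k,l)$ the pattern changes infinitely often. A terminating iteration is eventually constant, so the answer is correct. □

## 4 Undecidability of Finite Termination

Lemma 3.3 used both column sufficiency and the averaging of ties. We now show that termination becomes undecidable if column sufficiency is weakened to the $P_0$ property, or if ties are broken on one side.

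A two-counter program acts on nonnegative integers $c_1,c_2$. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. There is a fixed program for which it is undecidable whether it halts from given initial counters [16, Chapter 14].

We encode the counters by any vector

$$\xi=(\xi_0,\xi_1,\xi_2)=\xi_0(1,2^{-c_1},2^{-c_2}),\qquad\xi_0>0.$$

To each instruction $p$ we attach an integer linear form $\ell_p$, successors $p^+,p^-$ and diagonal matrices $A_p^+,A_p^-$, so that one step of the program is

$$(p,\xi)\mapsto(p^s,A_p^s\xi),\qquad s=\operatorname{sgn}\ell_p(\xi).\tag{4.1}$$

The choices are as follows.

* To increment $c_j$, take $\ell_p=\xi_0$. Both matrices halve $\xi_j$, and both successors are the next instruction.
* To test $c_j$, take $\ell_p=4\xi_j-3\xi_0$, which is positive exactly when $c_j=0$. Here $A_p^+=I$, the matrix $A_p^-$ doubles $\xi_j$, and $p^\pm$ are the two branches.
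* To halt, take $\ell_p=\xi_0$ and $A_p^\pm=0$. Both successors are the initial instruction.

Thus the program halts exactly when $\xi$ becomes zero. Until then $\xi_0$ is unchanged, and

$$0<\xi_j\le\xi_0,\qquad\xi_0\le|\ell_p(\xi)|\le3\xi_0.\tag{4.2}$$

Finally, replace each instruction by six copies, which record the last sign $s$ and the time modulo 3. Let $\mathcal P$ be the new set of instructions. Now $p^+\ne p^-$, and the graph with arcs $p\to p^\pm$ has no loops or cycles of length two. Each copy of the initial instruction has an incoming arc, and we start from one of these copies.

**Theorem 4.1** *There are a rational LCP$(M,q)$ with a $P_0$ matrix and a solution $x^*$ such that it is undecidable whether (1.3) terminates from a given admissible rational starting point. This remains true within any neighborhood of $x^*$.*

*Consequently, finite termination of Algorithm 1 of [14] with least norm steps is undecidable under its Assumptions 1 and 2.*

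**Proof** Let $r=3|\mathcal P|$. Represent a configuration $(p,\xi)$ by the vector $\zeta\in(R^3)^{\mathcal P}=R^r$ whose block $p$ is $\xi$ and whose other blocks vanish. For each arc $a=(p,s)$, define the integer linear form

$$g_a(\zeta)=s\,\ell_p(\zeta_p)-\sum_{p'\ne p}\zeta_{p',0}.$$

Put also $g_0(\zeta)=\sum_p\zeta_{p,0}$. At a configuration, $g_0$ is positive. The form $g_a$ is positive if the program takes the arc $a$ next, and negative otherwise. By (4.2), all these values have modulus in $[\xi_0,3\xi_0]$.

For each arc $a$, and for $a=0$, define

$$L_a\zeta=g_a(\zeta)\mathbf 1+\tfrac12\zeta.$$

The eigenvalues of $L_a$ are $\frac12$ and $\frac12+g_a(\mathbf 1)$. Since $g_a(\mathbf 1)$ is an integer, $L_a$ is nonsingular. At a configuration, every entry of $L_a\zeta$ has the sign of $g_a(\zeta)$ and modulus in $[\xi_0/2,7\xi_0/2]$.

The model has a block $z_0\in R^r$ and a block $z_a\in R^r$ for each arc. Define

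$$(Nz)_0=0,\qquad(Nz)_a=z_a-L_aL_0^{-1}z_0.$$

This matrix has the form (c) of Proposition 2.4.

For an arc $a$, let $J_a\zeta$ have the blocks $z_0=L_0\zeta$ and $z_a=L_a\zeta$, and zeros elsewhere. The ranges of the $J_a$ and the coordinate space $W$ of block 0 form a direct sum equal to the whole space. For an arc $b=(p,s)$, let $B_b\zeta$ have the block $A_p^s\zeta_p$ in position $p^s$, and zeros elsewhere.

Join $a$ to $b$ whenever $a$ ends where $b$ starts, and attach $B_b$ to this pair. The resulting graph has no loops or cycles of length two. Choose $Q$ by Lemma 2.5 with $\kappa\le\eta/7$.

Let $z=J_a\zeta$, where $\zeta$ is a configuration at the end of $a$. Let $b\neq a$ be the arc taken next. The blocks of $z-Nz$ are $L_0\zeta$ and the vectors $L_{a'}\zeta$ for all arcs $a'$. So the pattern is $1$ on the blocks $0$ and $b$, and $-1$ on all others. By (2.1), the kernel is the range of $J_b$. Lemma 2.5 gives

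$$z^+=J_b(\kappa B_b\zeta).$$

This is the step (4.1), scaled by $\kappa$.

The residual $h(z)$ equals $L_a\zeta$ on block $a$ and $-L_b\zeta$ on block $b$, and it vanishes elsewhere. It has exactly $2r$ nonzero entries, each of modulus in $[\xi_0/2,7\xi_0/2]$. A halting instruction gives $z^+=0$. Any other instruction multiplies $\xi_0$ by $\kappa$, so

$$0<\|h(z^+)\|\le7\kappa\|h(z)\|\le\eta\|h(z)\|.$$

Hence the residual vanishes after finitely many steps exactly when the program halts.

The model does not depend on the initial counters. Proposition 2.4(c) gives a fixed LCP and computable admissible starting points, which can be scaled into any neighborhood of $x^*$. □

**Theorem 4.2** *There are a rational linear program and a solution $x^*$ such that it is undecidable whether the one-sided iteration terminates from a given rational starting point that is admissible for it. This remains true within any neighborhood of $x^*$.*

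**Proof** Give each $p\in\mathcal P$ a block of five indices $(p,0),(p,1),(p,2),(p,+),(p,-)$. Let $\mathbf 1_p$ be the indicator vector of this block. Define the skew-symmetric matrix

$$N=\sum_{p\in\mathcal P}\sum_{s=\pm}\big(\mathbf 1_{p^s}e_{(p,s)}^T-e_{(p,s)}\mathbf 1_{p^s}^T\big).$$

Let $J_p\xi$ equal $-(\xi_0,\xi_1,\xi_2,\ell_p(\xi),-\ell_p(\xi))$ on block $p$ and vanish elsewhere. Let $W$ be spanned by all the $e_{(p,\pm)}$. Choose $Q$ by Lemma 2.5, with $A_p^s$ on the arc $p\to p^s$ and $\kappa\le\eta/3$.

Let $z=J_p\xi$ for a configuration $(p,\xi)$, and let $s=\operatorname{sgn}\ell_p(\xi)$. Then

$$Nz=|\ell_p(\xi)|\,(\mathbf 1_{p^{-s}}-\mathbf 1_{p^s})+(\xi_0+\xi_1+\xi_2)\sum_{(p',s'):\,(p')^{s'}=p}e_{(p',s')}.\tag{4.3}$$

The instructions $p,p^+,p^-$ are distinct, and none of them is a predecessor of $p$. Hence $z-Nz$ is positive exactly on the set $\mathcal I$ consisting of block $p^s$ and the index $(p,-s)$. The one-sided pattern is $-1$ everywhere else.

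The principal submatrix of $N$ on $\mathcal I$ is zero. Indeed, a nonzero entry would require a loop, a cycle of length two, or $p^s=p^{-s}$. The kernel is therefore the whole coordinate space of $\mathcal I$, which is the direct sum of the range of $J_{p^s}$ and a subspace of $W$. Lemma 2.5 gives

$$z^+=J_{p^s}(\kappa A_p^s\xi),$$

and the model again follows (4.1).

By (4.2) and (4.3),

$$\|h(z)\|^2=\|\xi\|^2+6\ell_p(\xi)^2\in[7\xi_0^2,\,57\xi_0^2].$$

Thus $\|h(z^+)\|\le3\kappa\|h(z)\|\le\eta\|h(z)\|$, and the residual vanishes after finitely many steps exactly when the program halts. Proposition 2.4(b) completes the proof. □
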